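# A Short Proof of the Sandwich Guarantee for Competitive Influence Maximization within Time and Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pham, Duong, Hoang and Thai introduced the Budgeted Competitive Influence Maximization (BCIM) problem and a sampling algorithm for it, SPBA. Their main theorem gives SPBA a data-dependent approximation ratio proportional to $1-1/\sqrt e-\epsilon$. We give a short proof of this theorem whose only external tool is the Chernoff bound for a binomial variable. The main simplification is a direct proof of the factor $1-1/\sqrt e$ for the greedy subroutine, which was previously obtained by solving an auxiliary optimization problem. The proof allows arbitrary nonnegative costs, any deadline, and the adaptive stopping rule. It requires that validation use fresh samples, that the sample cap account for all feasible seed sets, and that the final estimates be jointly accurate. The original cap qualifies whenever no feasible set contains more than a third of the nodes. Examples show that the first two requirements cannot simply be dropped.

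**Keywords:** social networks; competitive influence maximization; greedy algorithm; sandwich approximation

## 1. Introduction

Two companies, $A$ and $B$, advertise in the same social network. Company $A$ knows the seed users of $B$ and must buy its own seeds, within a budget, so as to win as many users as possible before a deadline. Pham et al. [1] formalized this as the BCIM problem. Their algorithm SPBA encloses the objective between two coverage functions, maximizes each one on random samples, and keeps the best candidate. Its approximation guarantee is their main result [1, Theorem 6].

The existing route to this guarantee is long. It starts with an induction on conditional activation probabilities, followed by a chain of sampling lemmas. It then invokes the factor $1-1/\sqrt e$ for budgeted greedy selection from Khuller et al. [2], whose proof has a gap. Tang et al. [3] later closed the gap by deriving several constraints on the greedy run and solving the resulting optimization problem.

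In this paper we prove the whole guarantee, including the greedy factor. Our contributions are as follows.

- We prove the greedy factor by one observation (Lemma 4). Scale the budget to 1. Unless the output is already good enough, there is an $s\le 1/2$ such that the missing value decays at rate $1$ until $s$ is spent, and at rate $1/2$ until $1-s$ is spent. The total exponent is $s+(1-2s)/2=1/2$, whatever $s$ is.
- We obtain the live-edge description of the model by comparing one distribution function (Lemma 2), and we analyze the sampling algorithm with one union bound (Theorem 1). No martingale or stopping-rule theorem is used.
- We deduce the guarantee of SPBA (Theorem 2), with the ratio and success probability of [1].

Three points of the algorithm in [1] must be made precise, and our theorems are stated under these conventions.

1. A candidate is validated on fresh samples only, as the analysis in [1] requires. The pseudocode there also counts the training samples. For that version the guarantee can fail, although it holds with $2\epsilon$ in place of $\epsilon$ (Appendix A).
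2. The sample cap is based on the number of feasible sets. The cap in [1] is valid unchanged if every feasible set has at most $n/3$ of the $n$ nodes. Without a restriction it can fail (Appendix A).
3. The confidence $1-\delta'$ of the final estimation step applies to all three candidates together.

**Organization.** Section 2 reviews related work and Section 3 gives preliminaries. Section 4 treats the diffusion model, and Section 5 describes and analyzes the algorithm. Section 6 concludes.

## 2. Related Work

### 2.1. Influence Maximization and Its Competitive Variants

Kempe et al. [4] introduced the live-edge view of the Linear Threshold model, and He et al. [5] extended it to two competitors. Lemma 2 is a short proof of the version in [1]. The bound functions of Section 5.1 come from [1]. The sandwich argument of Section 5.3 is due to Lu et al. [6].

Reverse sampling originates with Borgs et al. [7]. The form of the sample cap comes from Tang, Shi and Xiao [8]. Doubling with a validation test was developed by Nguyen et al. [9] and by Tang, Tang, Xiao and Yuan [10]. Our proof of Theorem 1 condenses the reasoning of [8,10], and it fixes an infinite sample sequence in advance, as Chen [11] does. Bian et al. [12] used reverse sampling for budgeted influence maximization and obtained a ratio of about $0.355-\epsilon$.

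### 2.2. Greedy Selection under a Budget

Khuller et al. [2] claimed the factor $1-1/\sqrt e\approx0.393$ for the better of the greedy set and the best single element. Tang et al. [3, Section 6.2] explain the gap, crediting its discovery to Zhang et al., and give a correct proof. They also prove the factor $0.405$. Feldman et al. [13] raised it to $0.427$. Baliga et al. [14] determined the exact ratio, about $0.42944$, with computer assistance.

Those constants are better than the one we need, and their proofs are longer. The two density inequalities in our Lemma 4 are known, as is the idea of setting aside the costliest optimal element; see [13, Lemma 4 and Theorem 7]. What we have not found in earlier work is the way of combining them that makes the cost of this element cancel.

## 3. Preliminaries

Table 1 collects the notation.

**Table 1.** Notations.

| Notation | Description |
|---|---|
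| $n,\ n_0$ | $\lvert V\rvert$ and $\lvert V\setminus S_B\rvert$ |
| $c,\ L,\ \tau$ | node costs, budget and deadline |
| $k$ | largest size of a feasible seed set |
| $\mathbb I,\ \mathbb L,\ \mathbb U$ | the objective, its lower bound and its upper bound |
| $\rho$ | $1-1/\sqrt e$, which is less than $2/5$ |

For $x>m\ge0$ put
$$\psi(x,m)=\frac{(x-m)^2}{2m+\frac23(x-m)}=\frac{3(x-m)^2}{2(x+2m)}.$$
This function increases in $x$, decreases in $m$, and is at least $(x-m)^2/(2x)$.

**Lemma 1** (Chernoff bound [15, Theorem 2.1]). *If $X$ is binomial with mean $m>0$, then $\Pr[X\ge x]\le e^{-\psi(x,m)}$ for $x>m$, and $\Pr[X\le m-d]\le e^{-d^2/(2m)}$ for $d\ge0$.*

Call a binomial variable $X$ with mean $m$ **$a$-high** if $X>m$ and $\psi(X,m)\ge a$. Call it **$a$-low** if $X<m-\sqrt{2am}$. By Lemma 1, each of these events has probability at most $e^{-a}$. Neither can occur when $m=0$.

## 4. Models and Problem Definition

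### 4.1. The Time Constraint Competitive Linear Threshold (TCLT) Model

Let $G=(V,E)$ be a directed graph with nonnegative edge weights $w_A$ and $w_B$. Write $w_A(X,v)=\sum_{u\in X}w_A(u,v)$, and likewise for $B$. We assume $w_A(V,v)\le1$ and $w_B(V,v)\le1$. Every node $v$ draws $\theta_A(v)$, $\theta_B(v)$ and $\xi(v)$ uniformly from $(0,1]$, all independently.

The process starts from disjoint seed sets $A_0=S$ and $B_0=S_B$ and runs for steps $t=1,\dots,\tau$. Node $v$ *hears* $A$ at step $t$ if $w_A(A_{t-1},v)\ge\theta_A(v)$. Hearing $B$ is defined symmetrically. An inactive node that hears exactly one competitor joins it. An inactive node that hears both joins $A$ if
$$\xi(v)\le\frac{w_A(A_{t-1},v)}{w_A(A_{t-1},v)+w_B(B_{t-1},v)},$$
and joins $B$ otherwise. Nodes never change sides. The sets $A_t$ and $B_t$ consist of the members of each side after step $t$.

### 4.2. The BCIM Problem

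**Definition 1.** Fix $S_B$, $\tau\ge1$, costs $c(v)\ge0$ and a budget $L>0$. A set $S\subseteq V\setminus S_B$ is *feasible* if $c(S)=\sum_{v\in S}c(v)\le L$. BCIM asks for a feasible set maximizing $\mathbb I(S)=\mathbb E|A_\tau|$. The maximum is denoted by $\mathrm{OPT}$.

We assume $k\ge1$, since otherwise only the empty set is feasible.

### 4.3. The Competitive Live-Edge (CLE) Model

In the CLE model, each node $v$ chooses at most one *$A$-parent*, taking $u$ with probability $w_A(u,v)$. It chooses at most one *$B$-parent* in the same way from $w_B$. All choices are independent. Now $v$ hears $A$ at step $t$ if its $A$-parent lies in $A_{t-1}$, and similarly for $B$. The other rules are unchanged.

**Lemma 2.** *The sequence $(A_t,B_t)_{t\le\tau}$ has the same distribution in the TCLT and CLE models.*

**Proof.** Fix a candidate sequence of disjoint pairs $(A_t,B_t)$, increasing in $t$ and starting at $(S,S_B)$. Let $h_A(v)$ be the first step at which $v$ would hear $A$ if shown these fixed sets, with $h_A(v)=\infty$ if there is none. Define $h_B(v)$ likewise. In both models,
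$$\Pr[h_A(v)\le t]=w_A(A_{t-1},v),\qquad \Pr[h_B(v)\le t]=w_B(B_{t-1},v)\qquad(1\le t\le\tau),$$
and all the variables $h_A(v),h_B(v),\xi(v)$ are independent. So their joint distribution is the same in both models.

By induction on $t$, the process produces the candidate sequence exactly when every non-seed node, shown the fixed sets, behaves as the sequence prescribes. This event is determined by the variables above, in the same way in both models. ∎

## 5. The SPBA Algorithm and Its Guarantee

### 5.1. Lower and Upper Bound Functions

Draw the parents, and independently draw a uniform root $v_0\in V\setminus S_B$. Let $v_{i+1}$ be the $A$-parent of $v_i$, as long as one exists. Let $d_B(w)$ be the number of $B$-parent steps needed to reach $S_B$ from $w$, possibly $\infty$. Define
$$R^-=\{v_j:\ j\le\tau,\ d_B(v_i)>j-i\text{ for all }0\le i\le j\},$$
$$R^+=\{v_j:\ j\le\tau,\ v_0,\dots,v_j\notin S_B\},$$
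and put
$$\mathbb L(S)=n_0\Pr[S\cap R^-\ne\emptyset],\qquad \mathbb U(S)=n_0\Pr[S\cap R^+\neq\emptyset].$$

These are the samples of [1, Definition 4 and Algorithm 4]. For the upper sample we follow that algorithm rather than Equation (13) of [1]. Our arguments remain valid if $R^+$ is enlarged within $V\setminus S_B$, or if $R^-$ is shrunk while keeping its root. This covers the off-by-one conventions for path length in [1].

**Lemma 3.** *For every $S\subseteq V\setminus S_B$, we have $|S|\le\mathbb L(S)\le\mathbb I(S)\le\mathbb U(S)$.*

**Proof.** The first inequality holds because $v_0\in R^-$. By Lemma 2, $\mathbb I(S)=n_0\Pr[v_0\in A_\tau]$ in the CLE model.

Suppose $v_j\in S$, where $j$ satisfies the condition in the definition of $R^-$. A node that hears $B$ at step $t$, or belongs to $B_t$, has $d_B\le t$. Hence $v_i$ neither hears nor belongs to $B$ up to step $j-i$. Starting from $v_j\in A_0$, downward induction on $i$ gives $v_i\in A_{j-i}$. Thus $v_0\in A_\tau$, and $\mathbb L\le\mathbb I$.

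Suppose next that $v_0\in A_\tau$. A node that joins $A$ at step $t\ge1$ has its $A$-parent in $A_{t-1}$. So the walk from $v_0$ reaches $S$ within $\tau$ steps through members of $A$, none of which lies in $S_B$. Thus $S$ meets $R^+$, and $\mathbb I\le\mathbb U$. ∎

### 5.2. The Polling-Based Algorithm (PBA)

#### 5.2.1. Description of PBA

Let $f$ be monotone and submodular, with $f(\emptyset)=0$. For a current set $X$, the *gain* of a node $w$ is $f(X\cup\{w\})-f(X)$. Its *density* is its gain divided by $c(w)$, where a positive gain at zero cost has infinite density. The node *fits* if $c(X)+c(w)\le L$.

**Algorithm 1: Greedy.** Start from $X=\emptyset$. While some node with positive gain fits, add one of largest density among such nodes. Return the better of $X$ and the best feasible singleton.

PBA maximizes $F\in\{\mathbb L,\mathbb U\}$ using independent copies $R_1,R_2,\dots$ of the corresponding sample. The *coverage* of a set on a list of samples is the number of samples that it meets. Coverage is monotone and submodular, because the gain of $w$ counts the samples that contain $w$ and miss $X$.

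Let $0<\epsilon<\rho$ and $0<\delta<1$. Let $M$ be any number such that **there are at most $2M$ feasible sets**. One may always take $M=\frac12\sum_{j\le k}\binom{n_0}j$. The choice $M=\binom nk$ of [1] is valid when $k\le n/3$, since then $\binom n{j-1}\le\frac12\binom nj$ for $1\le j\le k$. Set
$$a=\ln\frac6\delta,\qquad b=a+\ln M,\qquad N_{\max}=\frac{2n_0}{\epsilon^2k}\left(\rho\sqrt a+\sqrt{\rho b}\right)^2. \tag{1}$$
Choose an integer $1\le\Lambda<N_{\max}$; the choice in [1] is $\epsilon^2kN_{\max}/n$, rounded. Put $t_{\max}=\lceil\log_2(N_{\max}/\Lambda)\rceil$ and $\delta_1=\delta/(3t_{\max})$.

**Algorithm 2: PBA.** For $t=1,\dots,t_{\max}+1$, with $T=2^{t-1}\Lambda$:

1. Run Greedy for coverage on $R_1,\dots,R_T$. Call its output $S$ and the coverage attained $x$.
2. If $t=t_{\max}+1$, return $S$.
3. Let $y$ be the coverage of $S$ on $R_{T+1},\dots,R_{2T}$. Define $\epsilon_1>0$, $\ell$ and $\epsilon_2$ by
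$$y=1+\frac{(1+\epsilon_1)(2+\frac23\epsilon_1)}{\epsilon_1^2}\ln\frac2{\delta_1},\qquad \ell=\frac y{1+\epsilon_1},\qquad \epsilon_2=\sqrt{\frac{2\ln(1/\delta_1)}{\ell}}. \tag{2}$$
4. Return $S$ if such an $\epsilon_1$ exists, $\epsilon_2<1$, and
$$\rho(1-\epsilon_2)\,\ell\ge(\rho-\epsilon)\,x. \tag{3}$$

Condition (3) is the test $f_l/f_u\ge\rho-\epsilon$ of [1], with $\epsilon_1$ and $\epsilon_2$ as in the proofs of Lemmas 7 and 8 there.

#### 5.2.2. Theoretical Analysis

**Lemma 4.** *For every feasible set $O$, Greedy returns a feasible set of value at least $\rho f(O)$.*

**Proof.** We may assume $f(O)>0$ and scale so that $f(O)=L=1$. Suppose the output has value less than $\rho<2/5$. Let $o$ be a costliest node of $O$, and put
$$s=\min\{\tfrac12,\,1-c(o)\},\qquad
\lambda(z)=\begin{cases}1,&0\le z\le s,\\ \frac12,&s<z\le1-s,\\ 0,&z>1-s.\end{cases}$$

Consider any set $X$ reached by Greedy. Let $u=1-f(X)$, and let $d$ be the density of the next node added, with $d=0$ if Greedy stops. Our supposition gives $u>3/5$ and $f(\{o\})<2/5<2u/3$. We claim that
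$$d\ge\lambda(c(X))\,u. \tag{4}$$
We may assume $d<\infty$. By monotonicity and submodularity, $u$ is at most the sum of the gains of the nodes of $O$. Each node that fits has gain at most $d$ times its cost.

- If $c(X)\le s$, every node of $O$ fits, so $u\le d$.
- If $s<c(X)\le1-s$, then $s=1-c(o)<1/2$. The nodes of $O\setminus\{o\}$ cost at most $s$ in total, so each of them fits. Hence $u\le f(\{o\})+ds\le 2u/3+d/2$, which gives $d\ge u/2$.

This proves (4). Since $\lambda$ is nonincreasing, adding the next node $v$ multiplies $u$ by at most
$$1-\lambda(c(X))\,c(v)\le\exp\Big(-\int_{c(X)}^{c(X)+c(v)}\lambda(z)\,dz\Big).$$
Also by (4), Greedy cannot stop while $c(X)\le1-s$. At termination, therefore,
$$u\le\exp\Big(-s-\frac{1-2s}2\Big)=e^{-1/2}.$$
Thus $f(X)\ge\rho$, a contradiction. ∎

**Theorem 1.** *Let $F\in\{\mathbb L,\mathbb U\}$, and let $O$ be a feasible set maximizing $F$. With probability at least $1-\delta$, Algorithm 2 returns a feasible set $S$ with $F(S)\ge(\rho-\epsilon)F(O)$.*

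**Proof.** Define all rounds from the sequence $R_1,R_2,\dots$, whether or not the algorithm reaches them. In a given round, let $x^*$ be the coverage of $O$ on the first $T$ samples, and put
$$m^*=TF(O)/n_0,\qquad m=TF(S)/n_0\le m^*.$$
The coverage of a fixed set is binomial. In particular, $x^*$ is binomial with mean $m^*$. Conditionally on the first $T$ samples, $y$ is binomial with mean $m$. Consider four events.

| Event | Probability at most |
|---|---|
| $x^*$ is $\ln(1/\delta_1)$-low in some round $t\le t_{\max}$ | $t_{\max}\delta_1=\delta/3$ |
| $y$ is $\ln(2/\delta_1)$-high in some round $t\le t_{\max}$ | $t_{\max}\delta_1/2=\delta/6$ |
| $x^*$ is $a$-low in the last round | $e^{-a}=\delta/6$ |
| the coverage of some feasible set is $b$-high in the last round | $2Me^{-b}=\delta/3$ |

These bounds sum to $\delta$. Assume that none of the events occurs. We must show $m\ge(\rho-\epsilon)m^*$ in the round where PBA stops. By Lemma 4, $x\ge\rho x^*$ in that round.

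*Case 1: PBA stops by the test.* By (2),
$$\psi(y,\ell)=\frac{\epsilon_1^2\,y}{(1+\epsilon_1)(2+\frac23\epsilon_1)}\ge\ln\frac2{\delta_1}.$$
Since $y$ is not high and $\psi$ decreases in its second argument, $m\ge\ell$. Hence $m^*\ge\ell$. Since $x^*$ is not low,
$$x\ge\rho\left(m^*-\sqrt{2m^*\ln(1/\delta_1)}\right)\ge\rho(1-\epsilon_2)m^*.$$
Substituting this into (3) gives $\ell\ge(\rho-\epsilon)m^*$, and so $m\ge(\rho-\epsilon)m^*$.

*Case 2: PBA reaches the last round.* Here $T\ge N_{\max}$, and $F(O)\ge k$ by Lemma 3. So (1) yields
$$\epsilon m^*\ge\rho\sqrt{2am^*}+\sqrt{2b\rho m^*}.$$
Since $x^*$ is not low, $x\ge h:=\rho(m^*-\sqrt{2am^*})$. If $m<(\rho-\epsilon)m^*$, then $h-m>\sqrt{2b\rho m^*}$. As $h\le\rho m^*$, this implies
$$\psi(x,m)\ge\psi(h,m)\ge\frac{(h-m)^2}{2h}\ge b.$$
The coverage of the feasible set $S$ would then be $b$-high, which we have excluded. ∎

### 5.3. Sandwich Approximation

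Let $\epsilon',\delta'\in(0,1)$.

**Algorithm 3: SPBA.**

1. Compute $S_L$ and $S_U$ by running PBA for $\mathbb L$ and for $\mathbb U$. Let $S'$ be a feasible set found by any method.
2. Compute estimates $\hat{\mathbb I}$ for these three sets such that, with probability at least $1-\delta'$, all three are within a factor $1\pm\epsilon'$ of the true values.
3. Return the candidate $S_{sa}$ with the largest estimate.

Any estimator meeting the requirement in Step 2 may be used. For instance, simulate the process and test whether a uniform node of $V\setminus S_B$ ends in $A_\tau$. A nonempty set has influence at least 1, so by Lemma 1 it suffices to run $\lceil3n_0\ln(6/\delta')/\epsilon'^2\rceil$ such trials per candidate.

**Theorem 2** (cf. [1, Theorem 6]). *Let $0<\epsilon<1-1/\sqrt e$ and $\delta,\epsilon',\delta'\in(0,1)$, and let $S_L^*$ be a feasible set maximizing $\mathbb L$. With probability at least $1-2\delta-\delta'$, Algorithm 3 returns a feasible set satisfying*
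$$\mathbb I(S_{sa})\ge\max\left\{\frac{\mathbb I(S_U)}{\mathbb U(S_U)},\ \frac{\mathbb L(S_L^*)}{\mathrm{OPT}}\right\}\frac{1-\epsilon'}{1+\epsilon'}\left(1-\frac1{\sqrt e}-\epsilon\right)\mathrm{OPT}.$$

**Proof.** With the stated probability, both calls to PBA satisfy Theorem 1 and all three estimates are accurate. Lemma 3 then gives
$$\mathbb U(S_U)\ge(\rho-\epsilon)\mathrm{OPT}>0,\qquad \mathbb I(S_L)\ge\mathbb L(S_L)\ge(\rho-\epsilon)\mathbb L(S_L^*).$$
Therefore
$$\max\{\mathbb I(S_U),\mathbb I(S_L)\}\ge\max\left\{\frac{\mathbb I(S_U)}{\mathbb U(S_U)},\frac{\mathbb L(S_L^*)}{\mathrm{OPT}}\right\}(\rho-\epsilon)\mathrm{OPT}.$$
Finally, every candidate $S$ satisfies $(1+\epsilon')\mathbb I(S_{sa})\ge\hat{\mathbb I}(S_{sa})\ge\hat{\mathbb I}(S)\ge(1-\epsilon')\mathbb I(S)$. ∎

For $\epsilon\ge\rho$ there is nothing to prove. Running Step 2 at accuracy $\epsilon'/2$ replaces the factor $(1-\epsilon')/(1+\epsilon')$ by one that is at least $1-\epsilon'$.

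## 6. Conclusions

We have proved the guarantee of SPBA from the definition of the model and the binomial Chernoff bound, under the three conventions stated in the Introduction. The greedy factor comes from integrating a step function with two nonzero values. That argument applies to every normalized monotone submodular function, so it can also be used in other analyses that rely on the factor claimed in [2].

## Appendix A

This appendix explains the first two conventions and is not used in the proofs above. Both examples have $S_B=\emptyset$ and unit costs, so $\mathbb L=\mathbb I=\mathbb U$. With $S'=\emptyset$, they contradict the conclusions of both theorems for the variant considered.

**The sample cap.** Take a graph with no edges and $L=n$, and use $M=\binom nk$. Then $k=n$ and $M=1$, so $N_{\max}$ does not depend on $n$. Greedy selects only sampled nodes, here as in [1, Algorithm 5]. PBA therefore returns fewer than $2N_{\max}$ nodes, while $\mathrm{OPT}=n$.

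**Pooled validation.** Suppose the test also counts the training samples. That is, $\epsilon_1$ is computed from $x+y$ in place of $y$, and $\ell=(x+y)/(2(1+\epsilon_1))$.

Fix $\delta$, an $\epsilon\in(\rho/2,\rho)$ and a large integer $q$. Let $L=k=\lfloor n^{1/4}\rfloor$. Take $k$ disjoint out-stars with $q$ nodes each and weights 1, and let all other nodes be isolated. With the parameters of [1], we have $\Lambda=\Theta(k\log n)$ and $\ln(1/\delta_1)=O(\log\log n)$.

With probability $1-O(\Lambda^2/n)=1-o(1)$, the first $2\Lambda$ samples are distinct isolated nodes. In that case the first round has $x=k$ and $y=0$. Hence $\epsilon_1,\epsilon_2=o(1)$ and $\ell=(1/2-o(1))k$. Test (3) passes for large $n$, because $\rho/2>\rho-\epsilon$. The output has influence $k$, while $\mathrm{OPT}=qk$.

For $\epsilon<\rho/2$, the pooled variant satisfies both theorems with $\rho-2\epsilon$ in place of $\rho-\epsilon$. Only Case 1 changes. If $x+m<2\ell$, then $y>m$ and
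$$\psi(y,m)\ge\psi(x+y,x+m)\ge\psi(x+y,2\ell)\ge\ln(2/\delta_1),$$
which is excluded. So $m\ge2\ell-x$. Next, $\ell\ge(\rho-\epsilon)m^*$: this is immediate if $\ell>m^*$, and otherwise it follows as in Case 1. Since (3) gives $x\le\rho\ell/(\rho-\epsilon)$, we conclude that
$$m\ge\frac{\rho-2\epsilon}{\rho-\epsilon}\,\ell\ge(\rho-2\epsilon)m^*.$$
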